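\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Which Misspecified Experimenters Obey the Law of Demand?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We characterize the misspecified beliefs that preserve comparative statics in experimentation problems with finitely many actions and outcomes. The payoff of an action may depend on its own past outcomes, true outcomes are independent across actions, and the forward-looking agent may hold any full-support forecasts. Suppose that the probability she assigns to her data does not depend on how her actions were interleaved, and that either she has two actions or she draws no inference from one action about another. Then a subsidy weakly raises the cumulative use of an action at every date, on every sample path. For every other model, and every full-support true process, there are payoffs and a discount factor at which a subsidy strictly lowers expected discounted use. For repeated choice between two actions, we also give conditions under which patience and priors shift the whole path of play. With i.i.d.\ outcomes and an identified model, play in that setting converges to a stable Berk--Nash equilibrium for all but countably many subsidies.

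\medskip
\noindent\textit{Journal of Economic Literature} Classification Numbers: C61, D11, D83
\end{abstract}

\newpage
\begin{quote}\small
\textit{\ldots the amount demanded increases with a fall in price, and diminishes with a rise in price.}\hfill Marshall, \textit{Principles of Economics}
\end{quote}

\section{Introduction}

An analyst who accepts that people learn with wrong models will rarely know which wrong model they use. The most useful predictions are then those that survive a wide range of errors. Ghosh (2024) pursues such predictions for the misspecified Markov decision processes of Esponda and Pouzo (2021). He studies how extremal steady states, or Berk--Nash equilibria, respond to the primitives when payoffs and transitions are supermodular and inference is monotone. He leaves open how the learning process itself responds, and names experimentation as a source of difficulty. The question matters because a learner need not reach an extremal equilibrium, and may not settle at all.

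We take it up in the following setting. At each date an agent chooses an action $x$ and observes an outcome $y$. Her payoff $u_x(s_x,y)$ may depend on the list $s_x$ of outcomes that this action has produced so far, and she also receives a subsidy $p_x$. After a history $h$ she forecasts outcomes with probabilities $\pi(y\mid h,x)$, which may come from Bayesian updating over any family of models. She solves
\begin{equation}
V(h)=\max_{x}\ \sum_y \pi(y\mid h,x)\bigl\{u_x(s_x,y)+p_x+\beta V(h,x,y)\bigr\}.
\label{bellman}
\end{equation}
In truth, each action generates its own outcomes, independently of the others. For which forecasts $\pi$ does subsidizing an action lead her to use it more?

By revealed preference, she always \emph{expects} its discounted use to rise. Her expectations are wrong, however. The subsidy changes what she tries, which changes what she sees, and her reading of the new data may undo the direct effect. One cannot in general settle the matter by solving (\ref{bellman}), since the problem includes bandits with arbitrarily correlated arms.

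Three examples show what is at stake: a monopolist with a wrong demand curve, a firm that misjudges the yield of its plant, and an entrepreneur who believes that two techniques have the same chance of success. The first two respond to costs in the usual direction at every date. The third can be driven by a subsidy to abandon the subsidized technique.

Theorem 1 answers the question completely for finite action and outcome sets and full-support forecasts. Call a model \emph{order-invariant} if the probability it gives to the data does not depend on how the actions were interleaved. If the model is order-invariant, and either there are two actions or the model treats the actions as independent, then the law of demand holds for cumulative use at every date and for every realization of outcomes. This needs no supermodularity, identification, convergence or restriction on the dimension of the parameter. For any other model, and \emph{any} full-support true process, some payoffs and some discount factor make an action a Giffen good, even in expected discounted terms. No model lies between these two cases.

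The converse in Theorem 1 uses payoffs that change with experience. Theorem 2 shows that the same boundary applies to the law of demand with stationary payoffs in the repeated environment of Esponda and Pouzo (2016), when the agent may start with a finite sample.

The remaining results develop the case of two actions. Theorem 3 extends the pathwise comparison to supermodular payoffs, which cover some problems with a physical state. For repeated problems, Theorem 4 treats changes in payoffs, in patience when the actions are ranked by informativeness, and in the prior and the truth when likelihood ratios are monotone. Theorem 5 uses the pathwise comparison to show that, under identification, play converges to a stable Berk--Nash equilibrium for all but countably many subsidies. Theorem 6 gives the implications for welfare.

\medskip
\noindent\textbf{Related literature.} The study of misspecified learning goes back to Berk (1966). Nyarko (1991) shows that actions can cycle, and Fudenberg, Romanyuk and Strack (2017) show that patience can change the long-run outcome. Esponda, Pouzo and Yamamoto (2021), Fudenberg, Lanzani and Strack (2021), Heidhues, K\H{o}szegi and Strack (2021), and Frick, Iijima and Ishii (2023) study convergence and stability. The comparative statics results closest to ours are those of Ghosh (2024) and of Echenique and Li (2025), who treat the stable equilibria of a career-concerns model. Both compare steady states under monotonicity conditions. We compare entire paths and obtain a condition that is necessary as well as sufficient. Our setting does not contain Ghosh's, because his true process may let one action affect the outcomes of another.

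For models that treat actions as independent, sufficiency in Theorem 1 follows quickly from the index theorem of Gittins (1979), and we claim no novelty for that case. Fudenberg and He (2018) combine indices with a coupling of outcome sequences to compare learners with independent priors under an arbitrary true distribution. We use the same coupling, as do Babaioff, Kleinberg and Slivkins (2015) for monotone bandit algorithms. Our contribution is to show that independence can be dropped with two actions, that it cannot be weakened at all with three or more, and that order-invariance is always needed.

Two other tools are borrowed. Strategies for two actions are the optional increasing paths of Walsh (1981) and Mandelbaum (1986), to which we apply the lattice argument of Topkis (1998). The recursion behind Theorem 4 is a discounted form of one used by Fabius and van Zwet (1970) and Berry (1972). Rieder and Wagner (1991) use likelihood-ratio orders to obtain structured policies in sequential design.

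\medskip
\noindent\textbf{Outline.} Section 2 gives the framework and Section 3 the examples. Section 4 states the main results, and Section 5 applies them. Section 6 treats welfare and Section 7 concludes. Appendix A collects preliminaries, and Appendix B contains the proofs.

\section{General Framework}

The action set $X$ and the outcome set $Y$ are finite, each with at least two elements. A \emph{history} is a sequence $h=(x_0,y_0,\dots,x_{t-1},y_{t-1})$. Its \emph{record} is $s(h)=(s_x)_{x\in X}$, where $s_x$ lists in order the outcomes that followed action $x$. The record forgets only how the actions were interleaved.

Action $x$ pays $u_x(s_x,y)+p_x$, where $u$ is bounded and $p\in\R^X$. Thus $s_x$ is the state of activity $x$, and it can represent skill, wear or depletion. Payoffs are \emph{stationary} if $u_x$ depends only on $y$. The discount factor is $\beta\in(0,1)$.

\begin{definition}
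A \emph{subjective model} $\pi$ assigns to each history $h$ and action $x$ a distribution $\pi(\cdot\mid h,x)$ with full support on $Y$. We write $\pi(h)$ for the product of the probabilities assigned to the successive outcomes in $h$.
\end{definition}

Any prior over positive Markov transition functions on a finite state space defines such a model, with $y$ the next state. A \emph{strategy} maps histories to actions. It is \emph{optimal} if it maximizes expected discounted payoff under $\pi$. Optimal strategies exist by the usual contraction argument for (\ref{bellman}).

To compare different strategies on the same data, we draw outcomes in advance. A \emph{realization} is an array $\omega=(\omega_{x,k})_{x\in X,\,k\ge1}$, and the $k$th use of $x$ produces $\omega_{x,k}$. We identify a record with the set of realizations that begin with it.

\begin{definition}
A \emph{true process} is a distribution $Q$ over realizations under which the sequences $(\omega_{x,k})_{k\geq 1}$ are independent across $x$ and every record has positive probability. It is \emph{i.i.d.} if each sequence is i.i.d., with law denoted $q^*(\cdot\mid x)$.
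\end{definition}

Given a strategy, let $N_{x,t}(\omega)$ be the number of uses of $x$ before date $t$. The \emph{demand} for $x$ is its true expected discounted use,
\begin{equation}
D_x=\E_Q\sum_{t\ge0}\beta^t\one\{x_t=x\}=(1-\beta)\sum_{t\ge0}\beta^t\,\E_Q N_{x,t+1}.
\label{demand}
\end{equation}
Primes denote objects after a change in the primitives. The \emph{law of demand} is the inequality $(p'-p)\cdot(D'-D)\ge0$.

\begin{definition}
A model is \emph{order-invariant} if $\pi(h)$ depends only on $s(h)$. It is \emph{separable} if $\pi(\cdot\mid h,x)$ depends only on $x$ and $s_x$.
\end{definition}

An order-invariant model is the same thing as a full-support belief $P$ over realizations (Appendix A). A separable model is order-invariant, and corresponds to a belief $P$ that is independent across actions.

\begin{definition}
A model is \emph{repeated} if it arises from a prior $\mu$ on a compact metric space $\Theta$ such that, given $\theta$, outcomes are independent draws from $q_\theta(\cdot\mid x)$. Here $q_\theta(y\mid x)$ is positive and continuous in $\theta$.
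\end{definition}

Repeated models are order-invariant. They typically fail to be separable when one parameter governs several actions.

\section{Motivating Examples}

\begin{example}[Pricing with a wrong demand curve]
In a version of Nyarko's (1991) problem, a monopolist with unit cost $\kappa$ charges a low price $\rho_0$ or a high price $\rho_1$ and observes whether she sells. Her model is repeated, and $\theta$ may have any dimension. Every demand curve she entertains slopes strictly downward, but none need be correct. Does a higher cost lead her to charge the high price more often?
\end{example}

\begin{example}[Inventory with misperceived yields]
A firm either runs its plant ($x=1$), at cost $\kappa$, or leaves it idle ($x=0$). A run yields $y\ge0$ units. Orders $z_t\geq 0$ then arrive exogenously and are observed, and unfilled orders are lost. Inventory follows
\[
I_{t+1}=(I_t+x_ty_t-z_t)^+,\qquad I_0=0.
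\]
Each sale earns $\rho>0$. The holding cost $C(I_{t+1})$ is increasing, convex and of polynomial growth. Yields and orders take finitely many values, and the firm may hold any full-support belief about the two sequences. Does a lower running cost raise production?
\end{example}

\begin{example}[Two techniques and an exit]
An entrepreneur can use a bold technique $a$, use a cautious technique $b$, or stay out, $c$. Technique $a$ pays $1$ on success and $-1$ on failure. Technique $b$ pays $0.6$ and $-0.4$. Staying out pays $0$ and teaches her nothing. She believes that both techniques succeed with the same probability $\theta$, which is uniform on $[0,1]$. In truth, trials are independent, $a$ succeeds with probability $0.1$, and $b$ with probability $0.9$. Does a subsidy to $a$ raise its use?
\end{example}

\section{Main Results}

\begin{theorem}
Fix a subjective model $\pi$ and a true process $Q$. The following are equivalent.
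\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $u$, $\beta$ and $x$, raising $p_x$ alone never lowers the demand $D_x$ generated by optimal strategies.
\item For all $u$, $\beta$, $p$ and $p'$, all optimal strategies at $p$ and $p'$, every realization, every date $t$ and all actions $x,z$,
\[
N'_{x,t}>N_{x,t}\ \text{ and }\ N'_{z,t}<N_{z,t}\quad\Longrightarrow\quad p'_x-p_x\ \ge\ p'_z-p_z .
\]
\item The model $\pi$ is order-invariant, and either $|X|=2$ or $\pi$ is separable.
\end{enumerate}
If \textup{(c)} fails, the violation of \textup{(a)} can be chosen to hold for every selection of optimal strategies, with each activity having finitely many payoff-relevant states.
\end{theorem}

Property (b) says that use moves only toward actions whose subsidy has risen at least as much. Since the entries of $N'_t-N_t$ sum to zero, it implies
\begin{equation}
(p'-p)\cdot\bigl(N'_t(\omega)-N_t(\omega)\bigr)\ge0\qquad\text{for all $t$ and $\omega$}.
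\label{pathwise}
\end{equation}
If actions are ordered and $p'_x-p_x$ is strictly increasing in $x$, it also implies that the empirical distribution of actions rises in the usual stochastic order at every date. These statements concern cumulative use. The actions taken at a given date need not be ordered.

Property (a) asks much less, as it involves one subsidy, one true process and one average. Yet (c) does not mention $Q$. A model outside (c) therefore fails (a) under every true process, including those in the support of the agent's prior.

\medskip
\noindent\textbf{Short proof sketch:} With two actions and order-invariance, a strategy traces a path in the plane of counts, and two agents at the same point have the same information. They can exchange continuation plans whenever they meet. Strategies therefore form a lattice, and the subsidized agent prefers the upper path. With a separable model, the counts at each date maximize a sum of concave functions built from Gittins indices.

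For the converse, suppose that $a$ is informative about $b$ and that there is a third action $c$. We choose payoffs under which $a$ is a test, $b$ is a project and $c$ is retirement. The agent is indifferent between testing first and starting the project directly. A small subsidy to $c$ selects the plan under which she expects more discounted retirement. That ranking reverses at a critical discount factor, and so does the true ranking. We show that, for a suitable project length, the two critical values differ, because she regards test and project as correlated when they are not. Between these values the subsidy backfires. A separate construction handles models that are not order-invariant.

\medskip
The next result shows that the boundary does not depend on payoffs that change with experience.

\begin{theorem}
Let $|X|\ge3$ and let $\pi$ be repeated and not separable. There is a record $s$ with the following property. For every i.i.d.\ true process outside the zero set of a nonconstant affine function of $q^*$, there are stationary payoffs, a discount factor and subsidies $p,p'$ such that an agent who starts from the posterior at $s$ has
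\[
(p'-p)\cdot(D'-D)<0
\]
under all optimal strategies. If the first outcomes of some two actions are dependent under $P$, then $s$ can be the empty record.
\end{theorem}

For the rest of this section $X=\{0,1\}$, and $N_t$ counts uses of action $1$. A \emph{path} is a sequence with $N_0=0$ and increments in $\{0,1\}$. Paths form a lattice under pointwise maximum and minimum.

The next theorem allows more general information and payoffs. The agent's belief is any probability space $(\Omega,\mathcal F,P)$. After $k$ uses of action $1$ and $l$ uses of action $0$, her information is a $\sigma$-field $\mathcal F_{k,l}$ that increases in each index. It may include exogenous shocks observed by date $k+l$. She maximizes $\E_PU(N,\omega)$, where $U$ is measurable and $|U|$ is bounded by an integrable function of $\omega$.

\begin{theorem}
Suppose that, for each $\omega$, $U$ is supermodular in the path and $U'-U$ is strictly increasing in the path. If $N$ and $N'$ are generated by optimal strategies for $U$ and $U'$, then $P$-almost surely $N'_t\ge N_t$ for all $t$.
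\end{theorem}

If each $\mathcal F_{k,l}$ is finite and its atoms have positive probability, the conclusion holds for every $\omega$, and hence under any true distribution of $\omega$.

\begin{remark}
The possible values of $(N_t,N_{t+1})$ form a chain. Any sum of functions of $(N_t,N_{t+1},\omega)$ is therefore modular. So $U$ is automatically supermodular when the period payoff depends on the state, the action and the next state, and the state is a function of the joint record and exogenous shocks.
\end{remark}

Now take a repeated model with stationary payoffs. Let $g(\theta)$ be the expected payoff of action $1$ minus that of action $0$ under $\theta$, including subsidies.

\begin{theorem}
In a repeated model with two actions and stationary payoffs, each of the following changes gives $N'_t\ge N_t$ at every date and for every realization. In \textup{(b)} and \textup{(c)}, ties are always broken in favor of one fixed action.
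\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{(Payoffs)} Payoffs change so that $\int g\,d\nu\ge0$ implies $\int g'\,d\nu>0$ for every belief $\nu$ on $\Theta$.
\item \textup{(Patience)} The discount factor rises, and action $1$ is at least as informative about $\theta$ as action $0$ in Blackwell's sense.
\item \textup{(Prior and data)} The prior rises weakly in the likelihood-ratio order and the realization rises weakly in each coordinate. Here $\Theta,Y\subset\R$, the function $g$ is nondecreasing, and each $q_\theta(y\mid x)$ is log-supermodular in $(\theta,y)$.
\end{enumerate}
\end{theorem}

The hypothesis of (a) is a strict form of Ghosh's positive shock. It is checked at fixed beliefs, while the conclusion concerns an agent who learns and experiments. Part (c) covers a shift of the parameter set in the strong set order, when both priors are normalized restrictions of one measure. By coupling, it also covers a stochastic increase in an i.i.d.\ true process.

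We finally turn to steady states. Let the true process be i.i.d., and let $K_x(\theta)=\sum_yq^*(y\mid x)\ln[q^*(y\mid x)/q_\theta(y\mid x)]$.

\begin{assumption}
The prior has full support on $\Theta$. For every $m\in[0,1]$, the function $mK_1+(1-m)K_0$ has a unique minimizer $\theta(m)$.
\end{assumption}

This is Ghosh's identification assumption. Write $p$ for the scalar $p_1-p_0$ and define $\psi$ by $g(\theta(m))=\psi(m)+p$. By Berge's theorem, $\psi$ is continuous. A frequency $m$ of action $1$ is a \emph{Berk--Nash equilibrium} if
\[
m>0\Rightarrow\psi(m)+p\ge0,\qquad m<1\Rightarrow\psi(m)+p\le0 .
\]
Call it \emph{stable} if $\psi+p$ is negative at points arbitrarily close above $m$ (when $m<1$) and positive at points arbitrarily close below $m$ (when $m>0$).

\begin{theorem}
Consider a repeated model with two actions, stationary payoffs and an i.i.d.\ true process, and let Assumption 1 hold. For all $p$ outside a countable set there is a random variable $m^*(p)$, nondecreasing in $p$, such that under every optimal strategy, $Q$-almost surely:
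\begin{enumerate}[label=\textup{(\alph*)}]
\item $N_t/t\to m^*(p)$, and the posterior converges to the point mass at $\theta(m^*(p))$;
\item $m^*(p)$ is a stable Berk--Nash equilibrium.
\end{enumerate}
\end{theorem}

Thus the equilibrium that learning actually selects is monotone in the subsidy, whether or not it is extremal and whatever the shape of $\psi$. The convergence step is a one-dimensional argument in the spirit of Esponda, Pouzo and Yamamoto (2021). Stability is then deduced from monotonicity, as in the correspondence principle of Echenique (2002), and needs no differentiability.

\begin{remark}
Posteriors also move in a definite direction. For a repeated model and an i.i.d.\ true process, the expected change by date $t$ in the log posterior odds of $\theta'$ against $\theta$ is $\sum_x\E_QN_{x,t}\,[K_x(\theta)-K_x(\theta')]$. With two actions, a subsidy to action $1$ therefore tilts expected log odds, at every date, toward parameters with lower $K_1-K_0$.
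\end{remark}

\section{Analysis of Examples}

\noindent\textbf{Example 1 (contd.).} Let $d_x(\theta)$ be the probability of a sale at price $\rho_x$. Then $g(\theta)=(\rho_1-\kappa)d_1(\theta)-(\rho_0-\kappa)d_0(\theta)$, which is strictly increasing in $\kappa$ because $d_0>d_1$. By Theorem 4(a), a higher cost weakly raises the number of high-price periods up to every date. This holds even if prices cycle forever.

\medskip
\noindent\textbf{Example 2 (contd.).} Sales at date $t$ are $I_t+x_ty_t-I_{t+1}$, so
\[
U=\sum_t\beta^tx_t(\rho y_t-\kappa)-\sum_t\beta^t\tilde C(I_{t+1}),\qquad \tilde C(I)=C(I)+\rho(1-\beta)I .
\]
The first sum is modular by Remark 1. We check that $\tilde C(I_t)$ is submodular, a fact akin to Hajek's (1985) multimodularity of queues.

Let $S_t$ be cumulative yield minus cumulative orders, a nondecreasing function of $N_t$. Then $I_t=S_t-M_t$, where $M_t=\min_{j\le t}S_j$. Take two paths with $S_t\ge S'_t$. Their join has inventory at most $S_t-\max(M_t,M'_t)$, and their meet has inventory $S'_t-\min(M_t,M'_t)$. These two numbers lie between $I_t$ and $I'_t$ and sum to $I_t+I'_t$. Since $\tilde C$ is increasing and convex, submodularity follows.

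A fall in $\kappa$ adds a positive multiple of $\sum_t\beta^tN_{t+1}$ to $U$. By Theorem 3, it weakly raises cumulative runs and output at every date, whatever the firm believes.

\medskip
\noindent\textbf{Example 3 (contd.).} This model violates (c). For every $\beta$, a subsidy of $0.7$ to technique $a$ eliminates its long-run use.

Without the subsidy, the expected payoffs of $a$ and $b$ are $2\hat\theta-1$ and $\hat\theta-0.4$, where $\hat\theta$ is the posterior mean. The agent regards the two techniques as the same experiment. She therefore prefers $a$ when $\hat\theta>0.6$ and $b$ when $\hat\theta<0.6$. She does not stay out while $\hat\theta>0.4$.

Consider the process in which she never stays out, and put $Z_t=(t+2)(\hat\theta_t-0.6)$. It starts at $-0.2$, rises by $0.4$ after a success and falls by $0.6$ after a failure. Its true drift is $-0.5$ above zero and $0.3$ below zero. Hence there are $\lambda>0$, $r<1$ and $A<\infty$ with $\E[e^{\lambda|Z_{t+1}|}\mid h_t]\le re^{\lambda|Z_t|}+A$. It follows that $Z_t/t\to0$ almost surely. The frequency $m$ of $a$ then converges to the solution of $0.1m+0.9(1-m)=0.6$, which is $3/8$.

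For any $t_0$, with positive probability $Z_t$ stays in $(-0.6,0.4]$ until $t_0$, so that $\hat\theta_t>0.4$ until then. For large $t_0$, the exponential bound makes the conditional probability of a later fall to $0.4$ less than one. So with positive probability she never stays out and uses $a$ three-eighths of the time.

With the subsidy, $a$ pays $2\hat\theta-0.3>\hat\theta-0.4$, and she never uses $b$. If she used $a$ infinitely often, her posterior would concentrate at $0.1$. The value of using $a$ is at most $2\hat\theta-0.3+\frac{\beta}{1-\beta}\E(2\theta-0.3)^+$, which would tend to $-0.1$. She therefore uses $a$ only finitely often, almost surely. The subsidy displaces the technique whose successes sustained her confidence.

\section{Welfare Comparisons}

Let payoffs be stationary and the true process i.i.d. Let $\bar u_x$ be the true mean of $u_x$. For nonnegative, nonincreasing and summable weights $(\delta_t)$, objective welfare net of transfers is
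\begin{equation}
W=\E_Q\sum_t\delta_tu_{x_t}(y_t)=\sum_t(\delta_t-\delta_{t+1})\;\bar u\cdot\E_QN_{t+1},
\label{welfare}
\end{equation}
where $N_{t+1}$ is again the vector of counts. This covers every finite horizon and every social discount factor. A planner who knows $\bar u$, but not the agent's beliefs, might subsidize actions in proportion to their true value.

\begin{theorem}
Let payoffs be stationary and the true process i.i.d.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\pi$ satisfies Theorem 1\textup{(c)}, replacing $p$ by $p+\lambda\bar u$ with $\lambda>0$ weakly raises $W$ for all weights.
\item For each agent and true process covered by Theorem 2, there are $u$, $\beta$ and $p$ such that replacing $p$ by $p+\bar u$ strictly lowers $W$ for $\delta_t=\beta^t$.
\item Under the hypotheses of Theorem 4\textup{(b)}, greater patience weakly raises $W$ for all fixed weights if $\bar u_1\ge\bar u_0$, and weakly lowers it if $\bar u_1\le\bar u_0$.
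\end{enumerate}
\end{theorem}

\section{Concluding Remarks and Extensions}

In the problems studied here, whether comparative statics survive for all payoffs depends on the structure of the agent's model and not on its accuracy. We close with three questions that the results leave open.

\medskip
\noindent\textbf{Physical spillovers.} Our true process does not let one action change the outcomes of another. We have no characterization for general controlled Markov processes.

\medskip
\noindent\textbf{Restricted payoffs.} Theorem 1 ranges over all payoffs and discount factors. A model outside (c) may behave well on a narrower class. With stationary payoffs, we do not know which models rule out own-price reversals, since Theorem 2 changes two subsidies at once.

\medskip
\noindent\textbf{Large economies.} Inequality (\ref{pathwise}) can be summed over agents with different payoffs, discount factors and models, provided each satisfies (c). It may therefore help in studying equilibrium prices in markets of misspecified learners.

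\appendix

\section{Mathematical Preliminaries}

A function $U$ on a lattice is \emph{supermodular} if $U(N\vee N')+U(N\wedge N')\ge U(N)+U(N')$, and \emph{modular} if equality always holds. It is \emph{strictly increasing} if $N'\ge N$ and $N'\ne N$ imply $U(N')>U(N)$. A belief $\nu'$ on $\R$ dominates $\nu$ in the \emph{likelihood-ratio order} if they have densities $f',f$ with respect to a common measure such that $f(\theta)f'(\theta')\le f(\theta\wedge\theta')f'(\theta\vee\theta')$. This implies first-order stochastic dominance.

Let $\pi$ be order-invariant. For each vector $n$ of counts, the numbers $\pi(h)$ define a distribution on $\prod_xY^{n_x}$. These distributions are consistent, because any action can be placed last. Kolmogorov's theorem gives a belief $P$ over realizations with $P(s(h))=\pi(h)$. Under any strategy, $P$ and $\pi$ induce the same law of histories.

Now let $\pi$ be separable, and set subsidies to zero. The \emph{index} of $x$ before its $k$th use is the supremum, over stopping rules that use $x$ at least once more, of conditional expected discounted payoff divided by conditional expected discounted time. It depends on the first $k-1$ outcomes of $x$. Let $\gamma_{x,k}$ be the least of the indices before uses $1,\dots,k$. A subsidy adds $p_x$ to every index of $x$. Put
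\[
\Gamma_p(n)=\sum_x\sum_{k=1}^{n_x}(\gamma_{x,k}+p_x).
\]
We use the index theorem in its prevailing-charge form (Mandelbaum, 1986; Weber, 1992; El Karoui and Karatzas, 1993), written here after summation by parts.

\begin{theorem*}[Index theorem]
With independent arms and bounded payoffs, every strategy has expected payoff at most $(1-\beta)\sum_t\beta^t\,\E_P\Gamma_p(N_{t+1})$. The optimal value is $(1-\beta)\sum_t\beta^t\,\E_P\max\{\Gamma_p(n):\sum_xn_x=t+1\}$.
\end{theorem*}

\section{Proofs}

Part (i) proves three lemmas. Part (ii) proves Theorem 3 and then Theorem 1. Part (iii) proves Theorem 2, and part (iv) proves Theorems 4--6.

\subsection*{(i) Auxiliary Lemmas}

In the setting of Theorem 3, a strategy is a family of events $E_{k,l}\in\mathcal F_{k,l}$. On reaching counts $(k,l)$, the agent chooses action $1$ if and only if $E_{k,l}$ occurs.

\begin{lemma}
If the random paths $N$ and $N'$ are generated by strategies, so are $N\vee N'$ and $N\wedge N'$.
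\end{lemma}

\begin{proof}
Put $A_{k,l}(N)=\{N_{k+l+1}\ge k+1\}$. We claim that $N$ is generated by a strategy if and only if $A_{k,l}(N)\in\mathcal F_{k,l}$ for all $k,l$. Under a strategy, the event that $(k,l)$ is reached lies in $\mathcal F_{k,l}$, by induction on $k+l$. Hence
\[
A_{k,l}(N)=\bigcup_{j\le l}\bigl(\{(k,j)\text{ is reached}\}\cap E_{k,j}\bigr)\in\mathcal F_{k,l}.
\]
Conversely, the choice $E_{k,l}=A_{k,l}(N)$ generates $N$. The lemma follows because $A_{k,l}$ maps joins to unions and meets to intersections.
\end{proof}

\begin{lemma}
If $\pi$ is order-invariant and not separable, there is a record $s$ given which the next outcomes of some two distinct actions are dependent under $P$.
\end{lemma}

\begin{proof}
Otherwise, deleting the last outcome of one action never changes the forecast for another. Deleting such outcomes one at a time shows that the forecast for each $x$ depends only on $s_x$.
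\end{proof}

The next lemma lets us impose constraints through payoffs. A \emph{protocol} has two parts. The first is a schedule of actions for dates $0,\dots,T-1$, which may leave the agent free to swap one specified pair of adjacent, distinct entries. Let $n_x$ be the number of scheduled uses of $x$. The second part declares each $x$ \emph{barred} at some lists $s_x$ of length at least $n_x$, and \emph{compulsory} at some other lists of length greater than $n_x$. Play is \emph{admissible} if it follows the schedule and afterwards never uses a barred action or leaves a compulsory action idle.

\begin{lemma}
Suppose every admissible history has an admissible next action. For any model, any $\beta$ and any bounded payoffs $v_x(s_x,y)$, there are bounded payoffs $u_x(s_x,y)$ with the following property. Whenever $\max_x|p_x|\le1$, a strategy is optimal for $u+p$ if and only if it is admissible and is best for $v+p$ among admissible strategies.
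\end{lemma}

\begin{proof}
Let $u=v+M\ell$, where $\ell$ is the sum of three terms.

First, if the schedule places the $j$th use of $x$ at date $t$, that use earns a bonus $b_t=T-t$ whenever it occurs. If dates $k$ and $k+1$ may be swapped, set $b_{k+1}=b_k$ instead. Put $b_t=0$ for $t\ge T$. Second, using a barred action costs $1$.

Third, let $\phi_x(s_x)$ indicate that $x$ is compulsory, and let each use of $x$ pay $\phi_x(s_x)-\beta\phi_x(s_xy)$. Write $\phi_{x,t}$ for the value at date $t$. The sum $\sum_t\beta^t(\phi_{x,t}-\beta\phi_{x,t+1})$ telescopes to zero, and $\phi_x$ does not change while $x$ is idle. So along every play the third term totals
\[
-(1-\beta)\sum_t\beta^t\sum_{x\ne x_t}\phi_{x,t}.
\]
This is the equivalence between bandit and tax problems in Varaiya, Walrand and Buyukkoc (1985).

Along admissible play, $\ell$ totals $\sum_t\beta^tb_t$. If the first inadmissible action occurs at date $t$, the total is lower by at least $(1-\beta)\beta^t$. For $t\ge T$ this follows from the second and third terms. For $t<T$, the bonuses collected through any date $j$ sum to at most $b_0+\dots+b_j$, with a shortfall of at least $1$ at $j=t$. Summation by parts gives the claim.

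Switching to an admissible continuation at that history loses at most $2\beta^t(\sup|v|+1)/(1-\beta)$ in terms of $v+p$. Every history consistent with a strategy has positive probability. So if $M>2(\sup|v|+1)/(1-\beta)^2$, every optimal strategy is admissible. Since $\ell$ has the same total on all admissible plays, the lemma follows.
\end{proof}

\subsection*{(ii) Proofs for Theorems 3 and 1}

\noindent\textbf{Proof for Theorem 3.} By Lemma 1, $N\wedge N'$ is feasible, so $\E U(N\wedge N')\le\E U(N)$. Supermodularity then gives $\E U(N\vee N')\ge\E U(N')$. Put $H=U'-U$. Since $N\vee N'$ is also feasible,
\[
0\ \ge\ \E U'(N\vee N')-\E U'(N')\ \ge\ \E\bigl[H(N\vee N')-H(N')\bigr].
\]
As $H$ is strictly increasing, $N\vee N'=N'$ almost surely. \qed

\medskip
\noindent\textbf{Proof for Theorem 1.} Property (b) implies (a) by (\ref{demand}) and (\ref{pathwise}). Step 1 shows that (c) implies (b). Steps 2--4 show that (a) fails when (c) fails.

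\medskip
\noindent\emph{Step 1: sufficiency.} Let $\pi$ be order-invariant with $X=\{0,1\}$. If the two subsidies change equally there is nothing to prove, so label the actions with $p'_1-p_1>p'_0-p_0$. The discounted payoff is modular by Remark 1. The change adds a constant and a positive multiple of $\sum_t\beta^tN_{1,t+1}$. Theorem 3 and full support give $N'_{1,t}\ge N_{1,t}$ everywhere, which is (b).

Let $\pi$ be separable. By the index theorem, under an optimal strategy $N_t$ almost surely maximizes $\Gamma_p$ among count vectors with sum $t$. This event depends on finitely many outcomes, so by full support it holds for every $\omega$. Suppose $N'_x>N_x$ and $N'_z<N_z$, omitting the date. Moving a unit from $z$ to $x$ cannot improve $N$, and the reverse move cannot improve $N'$. As each $\gamma_{x,k}$ is nonincreasing in $k$,
\[
p_x-p_z\ \le\ \gamma_{z,N_z}-\gamma_{x,N_x+1}\ \le\ \gamma_{z,N'_z+1}-\gamma_{x,N'_x}\ \le\ p'_x-p'_z .
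\]

\noindent\emph{Step 2: models that are not order-invariant.} Any two histories with the same record are linked by swaps of adjacent action--outcome pairs with different actions. So there are histories $h,h'$ with a common record $s$ and length $T$ that differ by one such swap and satisfy $\pi(h)<\pi(h')$. Say $h$ uses $a$ at date $k$ and $b$ at date $k+1$. Let $\alpha^*$ be their common history before date $k$.

Apply Lemma 3 to the schedule of $h$, with this swap allowed and nothing barred or compulsory. Scheduled uses pay zero, except that the swappable use of $a$ pays $d$. After its scheduled uses, call $x$ \emph{on track} if their outcomes were $s_x$. From then on, $a$ pays $1+\eta$ per use if on track and $-1$ otherwise. Every other action pays $0$ if on track and $2$ otherwise. Only $a$ is subsidized, and $|p_a|,|\eta|<1/4$.

From date $T$ the agent uses $a$ forever if the record is $s$, and never otherwise. Her only earlier decision is the order of $a$ and $b$ at each scheduled history $\alpha$ of length $k$. Putting $a$ first at $\alpha$ changes her ex ante payoff by
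\[
A_\alpha=\pi(\alpha)\beta^k(1-\beta)(d+p_a)+C_\alpha+\one\{\alpha=\alpha^*\}\frac{\beta^T}{1-\beta}\bigl(\pi(h)-\pi(h')\bigr)(1+\eta+p_a),
\]
where $C_\alpha$ does not depend on $d$, $\eta$ or $p_a$.

Choose $\beta$ so close to $1$ that $A_{\alpha^*}$ is strictly decreasing in $p_a$. Choose $d$ so that $A_{\alpha^*}=0$ at $p_a=0$. This makes $d$ a nonconstant affine function of $\eta$. At $p_a=0$, each other $A_\alpha$ vanishes for just one value of $d$, so we can choose $\eta$ to make them all nonzero.

For small $\zeta>0$, raising $p_a$ from $-\zeta$ to $\zeta$ changes the decision only at $\alpha^*$, where the agent now puts $a$ second. For a given realization, the record at date $T$ does not depend on the order. Thus $D_a$ falls by $Q(s(\alpha^*))\beta^k(1-\beta)>0$.

\medskip
\noindent\emph{Step 3: a test, a project and retirement.} It remains to treat an order-invariant, nonseparable model with $|X|\ge3$. Take $s$ and two actions $a,b$ from Lemma 2, and let $c$ be a third action. In Steps 3 and 4, probabilities of later outcomes are conditional on $s$.

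Choose an event $B$, determined by the next outcome of $b$, that is $P$-dependent on the next outcome of $a$. Let $w$ be the next \emph{two} outcomes of $a$, and put $G=\{P(B\mid w)\ge P(B)\}$. Since $P(B\mid w)$ is nonconstant, $G$ and $G^c$ are nonempty, and
\begin{equation}
\xi:=P(G\cap B)-P(G)P(B)=\E_P\bigl(P(B\mid w)-P(B)\bigr)^+>0 .
\label{dependence}
\end{equation}
Fix $\beta\in(0,1)$ and an integer $J\ge2$, both to be chosen in Step 4. Choose $\varepsilon\in(0,\beta^2\xi)$ so small that $e(w)=\varepsilon+P(B\mid w)-P(B)$ is negative on $G^c$. It is positive on $G$. Put $\chi=\beta^2\E_Pe(w)^+-\varepsilon$, which is positive.

Apply Lemma 3 with any schedule that has the counts of $s$, and define ``on track'' as in Step 2. Scheduled uses pay zero. An off-track action is never barred or compulsory. It pays $3$ per use if it is $c$, and $2$ otherwise. On-track actions behave as follows after the schedule.
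\begin{itemize}
\item The test $a$ pays $-\chi$ at its first use. It is compulsory for one more use, which pays zero, and is then barred.
\item The project $b$ pays $\one_B-P(B)+\varepsilon$ at its first use. On $B^c$ it is then barred. On $B$ it is compulsory for $J-1$ more uses, which pay zero, and is then barred.
\item Retirement $c$ pays zero and, once used, is compulsory forever.
\item All other actions are barred.
\end{itemize}
Along admissible play at most one action is compulsory, and $c$ is never barred. So the lemma applies. Only $c$ is subsidized, with $|p_c|<1$.

On-track actions pay at most $1$. If some action is off track at date $T$, the agent therefore uses only the best-paying off-track actions from then on. Her use of $c$ in that case does not depend on $p_c$.

At the record $s$ there are finitely many admissible continuation plans. Let $p_c=0$. Once the project has been tried, the test is a strict loss. After the test, she strictly prefers the project on $G$ and retirement on $G^c$. Retiring at once is worth zero. Hence exactly two plans are optimal, each worth $\varepsilon$:
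\begin{itemize}
\item \emph{Direct}: carry out the project, then retire.
\item \emph{Test first}: test, carry out the project if and only if $G$ occurs, then retire.
\end{itemize}

Measure time from $T$. Under Direct, retirement starts at date $1$ on $B^c$ and at date $J$ on $B$. Under Test first, it starts at date $2$ on $G^c$, at date $3$ on $G\cap B^c$, and at date $J+2$ on $G\cap B$. For $\nu\in\{P,Q\}$, the expected discounted use of $c$ under Direct minus that under Test first is thus $f_\nu(\beta)/(1-\beta)$, where
\begin{align*}
f_\nu(\beta)&=F_\nu(\beta)+\beta^JR_\nu(\beta),\\
F_\nu(\beta)&=\beta\,\nu(B^c)-\beta^2\nu(G^c)-\beta^3\nu(G\cap B^c),\\
R_\nu(\beta)&=\nu(B)-\beta^2\nu(G\cap B).
\end{align*}
Suppose $f_P(\beta)f_Q(\beta)<0$, and raise $p_c$ from $-\zeta$ to $\zeta$ for small $\zeta>0$. The agent switches from Test first to Direct if $f_P>0$, and the other way if $f_P<0$. In both cases $D_c$ falls by $\beta^T|f_Q(\beta)|/(1-\beta)$ times the unconditional true probability of $s$, which is positive.

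\medskip
\noindent\emph{Step 4: choosing $\beta$ and $J$.} The events $B$ and $G$ do not depend on $\beta$ or $J$. Consider the polynomial
\[
Z=F_PR_Q-F_QR_P=f_PR_Q-f_QR_P .
\]
Suppose $Z\equiv0$. The coefficient of $\beta$ gives $P(B^c)Q(B)=Q(B^c)P(B)$, so $P(B)=Q(B)$. The coefficient of $\beta^2$ then gives $P(G^c)=Q(G^c)$. The coefficient of $\beta^4$ gives $P(G^c)Q(G\cap B)=Q(G^c)P(G\cap B)$, so $P(G\cap B)=Q(G\cap B)$. But $G$ and $B$ concern different actions and are independent under $Q$. This contradicts (\ref{dependence}), so $Z\not\equiv0$.

The function $F_P(\beta)/\beta$ decreases strictly from $P(B^c)>0$ at $0$ to $-P(G^c\cap B)<0$ at $1$. Let $\beta_0$ be its root. Choose $\beta_1\in(\beta_0,1)$ so that $Z$ has no zero in $(\beta_0,\beta_1]$. We have $f_P(\beta_0)=\beta_0^JR_P(\beta_0)>0$ for all $J$, and $f_P(\beta_1)<0$ for large $J$. Fix such a $J$.

The polynomial $f_P$ changes sign at some $\beta^*\in(\beta_0,\beta_1)$. Since $Z(\beta^*)\ne0$, we have $f_Q(\beta^*)\ne0$. Near $\beta^*$, then, $f_P$ takes both signs while $f_Q$ keeps one. So some $\beta$ has $f_Pf_Q<0$, and (a) fails.

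In Steps 2 and 3, all optimal strategies give the same demand for the subsidized action at $\pm\zeta$. Payoffs depend on $s_x$ only through an initial segment of bounded length. This proves the last assertion. \qed

\subsection*{(iii) Proof for Theorem 2}

By Lemma 2 there are a record $s$, distinct actions $a,c$ and an outcome $y^*$ such that, given $s$, the event $B$ that $c$ next yields $y^*$ is dependent on the next outcome of $a$. Use the empty record if it qualifies. Let $P$ now denote the belief of the agent who starts at $s$, and let $b$ be a third action.

For $x\in\{a,b\}$, let $\tau_x(y)$ be the probability of $B$ after $x$ yields $y$. Then $\max_y\tau_a(y)>P(B)$. Choose $\kappa$ and $\eta>0$ so that $[\kappa-2\eta,\kappa+2\eta]$ lies strictly between these two numbers and contains no value of $\tau_a$ or $\tau_b$. Put $G_x=\{y:\tau_x(y)>\kappa\}$ and
\[
\lambda_P=P(\omega_{a,1}\in G_a)-P(\omega_{b,1}\in G_b),\qquad \lambda_Q=q^*(G_a\mid a)-q^*(G_b\mid b).
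\]
The set $G_a$ is nonempty and proper, so $\lambda_Q-\lambda_P$ is a nonconstant affine function of $q^*$. Suppose it is nonzero.

Let $u_a=u_b=0$ and $u_c(y)=\one\{y=y^*\}-\kappa$. Let all other actions pay $-1$. Only $a$ and $c$ are subsidized, with $|p_c|\le\eta$ and $p_a=O(\beta)$ as $\beta\to0$. For small $\beta$, the agent starts with some $x\in\{a,b\}$, and uses $c$ at date $1$ exactly when the outcome is in $G_x$. The value of starting with $x$ is
\[
p_x+\beta\Phi_x(p_c)+O(\beta^2),\qquad \Phi_x(r)=\E_P\bigl(\tau_x(\omega_{x,1})-\kappa+r\bigr)^+ .
\]
The difference $\Phi=\Phi_a-\Phi_b$ is affine on $[-\eta,\eta]$ with slope $\lambda_P$.

Put $r=\eta\operatorname{sign}(\lambda_P-\lambda_Q)$ and $\varepsilon=\eta|\lambda_P-\lambda_Q|/2$. Set
\[
p_c=-r,\quad p_a=-\beta(\Phi(-r)+\varepsilon),\qquad p'_c=r,\quad p'_a=-\beta(\Phi(r)-\varepsilon).
\]
For small $\beta$ the agent starts with $b$ under $p$ and with $a$ under $p'$. Hence $D'_a-D_a=1+O(\beta)$ and $D'_c-D_c=\beta\lambda_Q+O(\beta^2)$. Therefore
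\[
(p'-p)\cdot(D'-D)=2\beta(\varepsilon-r\lambda_P)+2r\beta\lambda_Q+O(\beta^2)=-2\beta\varepsilon+O(\beta^2).
\]
The error terms are uniform over optimal strategies, so this is negative for small $\beta$. \qed

\subsection*{(iv) Proofs for Theorems 4--6}

\noindent\textbf{Proof for Theorem 4.} (a) The set of pairs $(\int g\,d\nu,\int g'\,d\nu)$ is compact and convex. By hypothesis it is disjoint from the cone $\R_+\times\R_-$. Strict separation gives $\lambda,\lambda'\ge0$ with $\min_\theta(\lambda'g'-\lambda g)>0$. After a small perturbation, both are positive. Include $\theta$ in $\Omega$. Up to positive affine transformations, the two objectives are the expectations of $\lambda g(\theta)\sum_t\beta^tN_{t+1}$ and $\lambda'g'(\theta)\sum_t\beta^tN_{t+1}$. Theorem 3 applies.

For (b) and (c), let $r_x(\nu)$ be the expected payoff of $x$ at belief $\nu$, and extend $g$ to beliefs by $g=r_1-r_0$. Let $L_xf(\nu)$ be the expected value of $f$ at the posterior after one use of $x$. Bayes' rule gives $L_0L_1=L_1L_0$ and $L_xr_z=r_z$. Define
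\[
V_0=0,\qquad V_{n,x}=r_x+\beta L_xV_{n-1},\qquad V_n=\max_xV_{n,x},\qquad \Delta_n=V_{n,1}-V_{n,0}.
\]
Substitute $V_n=V_{n,0}+\max(\Delta_n,0)$ in $L_1V_n$, and $V_n=V_{n,1}-\min(\Delta_n,0)$ in $L_0V_n$. This yields $\Delta_1=g$ and
\begin{equation}
\Delta_{n+1}=(1-\beta)g+\beta\mathcal H\Delta_n,\qquad \mathcal Hf=L_1\max(f,0)+L_0\min(f,0).
\label{recursion}
\end{equation}
The operator $\mathcal H$ preserves the pointwise order. Each $\Delta_n$ is weakly continuous, and $\Delta_n$ converges uniformly to the advantage $\Delta$ of action $1$ in the infinite-horizon problem.

It suffices to show that the advantage is weakly larger after the change whenever $N'_t=N_t$. Then $x'_t\ge x_t$ at such dates, and the paths cannot cross.

(b) Each $V_n$ is convex, so Blackwell dominance gives $L_1V_n\ge L_0V_n$. Thus $\Delta_{n+1}\ge g$, and (\ref{recursion}) gives $\mathcal H\Delta_n\ge g$. If $\beta'\ge\beta$ and $\Delta'_n\ge\Delta_n$, then
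\[
\Delta'_{n+1}\ \ge\ g+\beta'(\mathcal H\Delta_n-g)\ \ge\ \Delta_{n+1}.
\]
So $\Delta'\ge\Delta$. At equal counts the two posteriors coincide, which proves (b).

(c) A higher belief and a higher outcome give a higher posterior in the likelihood-ratio order. A higher belief also gives a stochastically higher forecast of the outcome. Hence each $L_x$ preserves monotonicity in that order. By (\ref{recursion}), every $\Delta_n$ is monotone, and so is $\Delta$. At equal counts the two posteriors are ordered, which proves (c). \qed

\medskip
\noindent\textbf{Proof for Theorem 5.} Work on the probability-one event that the empirical distributions of both outcome sequences converge to $q^*$. Put $m_t=N_t/t$. Under any strategy, the log-likelihood of $\theta$ at date $t$, divided by $t$, equals
\[
-m_tK_1(\theta)-(1-m_t)K_0(\theta)+o(1)
\]
up to a term free of $\theta$, uniformly in $\theta$. By Assumption 1, along any subsequence with $m_t\to m$, the posterior $\mu_t$ converges to the point mass at $\theta(m)$. The advantage $\Delta$ is continuous and equals $g(\theta)$ at the point mass on $\theta$. Hence
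\begin{equation}
\Delta(\mu_t)-\psi(m_t)-p\to0 .
\label{tracking}
\end{equation}

The sequence $m_t$ has vanishing steps. It rises only under action $1$ and falls only under action $0$. By (\ref{tracking}), it makes only finitely many downward crossings of a closed interval on which $\psi+p>0$, and only finitely many upward crossings of one on which $\psi+p<0$. So it converges unless $\psi=-p$ on a nondegenerate interval. The set $C_1$ of such $p$ is countable.

Let $p\notin C_1$ and let $m$ be the limit. If $\psi(m)+p>0$, then (\ref{tracking}) shows that action $1$ is eventually always chosen, so $m=1$. Likewise $\psi(m)+p<0$ implies $m=0$. Thus $m$ is a Berk--Nash equilibrium.

Fix an optimal strategy for each $p\notin C_1$ and call its limit $m^*(p)$. By Theorem 1, $m^*(p)$ is nondecreasing in $p$ for each realization. So $\E_Qm^*(p)$ has a countable set $C_2$ of discontinuities on $\R\setminus C_1$. Let $p\notin C_1\cup C_2$, and take sequences outside $C_1$ that approach $p$ strictly monotonically from each side. By monotone convergence, $m^*$ tends almost surely to $m^*(p)$ along both. Every optimal strategy at $p$ lies between the strategies of the two sequences, so it has limit $m^*(p)$. This proves (a).

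Let $p_k\downarrow p$ be the upper sequence. If $m^*(p)<1$, then $m^*(p_k)<1$ for large $k$, and the equilibrium condition gives
\[
\psi(m^*(p_k))+p\ \le\ p-p_k\ <\ 0 .
\]
Since $m^*(p_k)\downarrow m^*(p)$ and $\psi$ is continuous, $\psi+p$ is negative at points arbitrarily close above $m^*(p)$. The lower sequence gives the other half of (b). \qed

\medskip
\noindent\textbf{Proof for Theorem 6.} Part (a) follows from (\ref{pathwise}) and (\ref{welfare}). Part (c) follows from Theorem 4(b) and (\ref{welfare}). For (b), take $u,\beta,p,p'$ from Theorem 2. Adding a constant to $u_x$ and subtracting it from both $p_x$ and $p'_x$ changes no decision. Choose these constants so that $\bar u=p'-p$. The change in welfare is then $(p'-p)\cdot(D'-D)<0$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babaioff, M., R. Kleinberg and A. Slivkins (2015). Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM} 62.

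Berk, R. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics} 37.

Berry, D. (1972). A Bernoulli two-armed bandit. \emph{Annals of Mathematical Statistics} 43.

Echenique, F. (2002). Comparative statics by adaptive dynamics and the correspondence principle. \emph{Econometrica} 70.

Echenique, F. and A. Li (2025). Implicit incentive provision with misspecified learning: theory and application to discrimination. arXiv:2512.01129.

El Karoui, N. and I. Karatzas (1993). General Gittins index processes in discrete time. \emph{Proceedings of the National Academy of Sciences} 90.

Esponda, I. and D. Pouzo (2016). Berk--Nash equilibrium: a framework for modeling agents with misspecified models. \emph{Econometrica} 84.

Esponda, I. and D. Pouzo (2021). Equilibrium in misspecified Markov decision processes. \emph{Theoretical Economics} 16.

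Esponda, I., D. Pouzo and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory} 195.

Fabius, J. and W. van Zwet (1970). Some remarks on the two-armed bandit. \emph{Annals of Mathematical Statistics} 41.

Frick, M., R. Iijima and Y. Ishii (2023). Belief convergence under misspecified learning: a martingale approach. \emph{Review of Economic Studies} 90.

Fudenberg, D. and K. He (2018). Learning and type compatibility in signaling games. \emph{Econometrica} 86.

Fudenberg, D., G. Lanzani and P. Strack (2021). Limit points of endogenous misspecified learning. \emph{Econometrica} 89.

Fudenberg, D., G. Romanyuk and P. Strack (2017). Active learning with a misspecified prior. \emph{Theoretical Economics} 12.

Ghosh, A. (2024). Robust comparative statics with misspecified Bayesian learning. arXiv:2407.17037, version of March 2025.

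Gittins, J. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B} 41.

Hajek, B. (1985). Extremal splittings of point processes. \emph{Mathematics of Operations Research} 10.

Heidhues, P., B. K\H{o}szegi and P. Strack (2021). Convergence in models of misspecified learning. \emph{Theoretical Economics} 16.

Mandelbaum, A. (1986). Discrete multi-armed bandits and multi-parameter processes. \emph{Probability Theory and Related Fields} 71.

Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles. \emph{Journal of Economic Theory} 55.

Rieder, U. and H. Wagner (1991). Structured policies in the sequential design of experiments. \emph{Annals of Operations Research} 32.

Topkis, D. (1998). \emph{Supermodularity and Complementarity}. Princeton University Press.

Varaiya, P., J. Walrand and C. Buyukkoc (1985). Extensions of the multiarmed bandit problem: the discounted case. \emph{IEEE Transactions on Automatic Control} 30.

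Walsh, J. (1981). Optional increasing paths. \emph{Lecture Notes in Mathematics} 863. Springer.

Weber, R. (1992). On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability} 2.

\endgroup
\end{document}
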